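# The Price of Obliviousness in A/B/n Testing with Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider A/B/n testing in a population made of $J$ subpopulations with known frequencies, within which rewards are Gaussian with a common known variance. The goal is to find the arms whose population mean exceeds that of a control. We ask how many more samples are needed when the subpopulation of each observation is hidden. Empirical means pay for the variance between subpopulations, which can be arbitrarily large. We show that an optimal strategy does not: on hard instances, hiding the subpopulations multiplies the sample complexity by at most $7J^2/\ln J$, whatever the means and the number of arms. We identify the worst-case factor to first order as $J$ grows. It is $\frac{\pi^2}{6}J^2/\ln J$ for equal frequencies, and $\frac{\pi^2}{2}J^2/\ln J$ for the least favourable ones. For two equally frequent subpopulations, it is below $1.93$.

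## 1 Introduction

The visitors of a website, like the patients of a trial, come from subpopulations that respond differently. Recording the subpopulation of each observation shortens an experiment, since differences between subpopulations then stop acting as noise. This information may however be sensitive or costly, and the experimenter should know what it is worth before collecting it.

Russac et al. [12] introduced a framework in which this can be made precise. They identify the Arms Better than a Control in the presence of Subpopulations (ABC-S) under four modes of interaction. In the *active*, *proportional* and *agnostic* modes, the subpopulation is respectively chosen, seen before the arm is picked, and seen afterwards. In the *oblivious* mode, it is never seen. With homoscedastic Gaussian rewards and the population mean as objective, the first three modes have the same complexity. For the fourth, they prove that the complexity is at least as large and leave it unevaluated. They suggest a sub-Gaussian approximation, which inflates the variance by a factor $1+M^2$ when the means lie within $M$ standard deviations of the origin.

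In this paper, we ask whether the loss really grows with the heterogeneity of the population. If the subpopulations are identical, their labels are useless. If they are far apart, the reward itself reveals its component. The difficulty lies in between, where some components overlap and the individual means may be nearly impossible to estimate.

We prove that the loss is bounded by a function of $J$ alone, and we determine this function asymptotically, including the leading constant. To first order, the worst case is reached by evenly spaced means, $\pi\sqrt{2/\ln J}$ standard deviations apart.

**Related work.** Kato and Ariu [6] show that observed contexts speed up best arm identification. In their jointly Gaussian model, the gain is unbounded as the context becomes perfectly correlated with the rewards. More recent works treat observed contexts with an unknown distribution [1], and the gap between active and passive context selection for simple regret [13]. Degenne and Serré [3] characterize the optimal rate of bandit identification in general dominated models. We know of no earlier bound on the cost of hiding the subpopulations that is uniform in the means.

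The information lost through missing labels is a classical topic [10]. For finite mixtures, the minimax rates for the mixing distribution [5, 17] require a number of samples exponential in $J$. Our results show that the population mean behaves very differently. The scale $1/\sqrt{\ln J}$ has appeared before: as the critical separation for learning the components, up to doubly logarithmic factors [11], and in the approximation of general mixtures by finite ones [9].

Several of our tools are borrowed. Lemma 1 uses a trace computation in the manner of Landau [8], and a standard deconvolution formula [14]. Lemma 2 adapts compactness and interpolation arguments from [5, 17]. Theorem 3 relies on the Markov–Krein transform [7].

Section 2 describes the model and states the bounds. Section 3 gives an oblivious strategy that achieves them. All proofs are in the appendices.

## 2 The complexity of the oblivious mode

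### 2.1 Mathematical framework

There are $K\ge1$ arms, a control arm $0$, and $J\ge2$ subpopulations with known frequencies $\alpha_1,\dots,\alpha_J>0$. We normalize the variance to one. We write $\gamma$ for the standard normal density, $Z$ for a standard normal variable, and $\Sigma_{K+1}$ for the simplex. For $x,y\in\mathbb R^J$, let

$$p_x(t)=\sum_{j=1}^J\alpha_j\gamma(t-x_j),\qquad m(x)=\sum_{j=1}^J\alpha_jx_j,\qquad D(x,y)=\mathrm{KL}(p_x,p_y).$$

An instance is a tuple $\mu=(\mu_0,\dots,\mu_K)$ of vectors in $\mathbb R^J$. In round $t$, the learner picks an arm $A_t$, a subpopulation $I_t\sim\alpha$ is drawn, and the reward has law $\mathcal N(\mu_{A_t,I_t},1)$. An agnostic learner sees $I_t$, and an oblivious one does not.

The gaps are $\Delta_a=m(\mu_0)-m(\mu_a)$, and $\mathcal L$ is the set of instances with $\Delta_a\neq0$ for all $a\ge1$. The answer is $\mathcal S(\mu)=\{a:\Delta_a<0\}$, and $\mathrm{Alt}(\mu)=\{\lambda\in\mathcal L:\mathcal S(\lambda)\ne\mathcal S(\mu)\}$.

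After each round, a policy outputs a recommendation $\hat{\mathcal S}_t$ and a risk $\hat\delta_t$. It is *safely calibrated* if, for all $\mu\in\mathcal L$ and $\delta\in(0,1)$,

$$\mathbb P_\mu\big(\exists t:\ \hat{\mathcal S}_t\ne\mathcal S(\mu),\ \hat\delta_t\le\delta\big)\le\delta .$$

Let $\tau_\delta=\inf\{t:\hat\delta_t\le\delta\}$. By [12, Theorem 1 and Appendix B.3], such policies satisfy $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\ln(1/\delta)\ge T^\star(\mu)$, where, depending on the mode,

$$T^\star_{\rm obl}(\mu)^{-1}=\sup_{w\in\Sigma_{K+1}}\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_a w_aD(\mu_a,\lambda_a),\tag{1}$$

$$T^\star_{\rm agn}(\mu)^{-1}=\max_{w}\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_a w_a\frac{(m(\mu_a)-m(\lambda_a))^2}{2}=\max_w\min_{b\ne0}\frac{\Delta_b^2}{2(1/w_0+1/w_b)}.\tag{2}$$

The same paper shows that $T^\star_{\rm agn}$ is attained and that $T^\star_{\rm agn}\le T^\star_{\rm obl}$. We define the *price of obliviousness* as the worst ratio on hard instances:

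$$\rho(\alpha)=\lim_{T\to\infty}\ \sup\left\{\frac{T^\star_{\rm obl}(\mu)}{T^\star_{\rm agn}(\mu)}:\ \mu\in\mathcal L,\ T^\star_{\rm agn}(\mu)\ge T\right\}.$$

The means in this supremum are neither bounded nor separated.

### 2.2 General form of the price

We first reduce the comparison to a single arm. Let

$$R(\alpha)=\lim_{\kappa\to0}\ \sup\left\{\frac{(m(x)-m(y))^2}{2D(x,y)}:\ 0<D(x,y)\le\kappa\right\}.$$

**Proposition 1.** *Suppose that $V,\kappa>0$ satisfy*

$$\forall x,y\in\mathbb R^J,\qquad D(x,y)\ge\min\Big\{\kappa,\ \frac{(m(x)-m(y))^2}{2V}\Big\}.\tag{3}$$

*Then $T^\star_{\rm obl}(\mu)\le V\,T^\star_{\rm agn}(\mu)+(K+1)/\kappa$ for every $\mu\in\mathcal L$. Such a $\kappa$ exists for every $V>R(\alpha)$. Moreover, $\rho(\alpha)=R(\alpha)$ for every $K$.*

The proof is in Appendix A. Our first main result, proved in Appendix B, covers all instances.

**Theorem 1.** *For every $J\ge2$ and every $\alpha$, there is a finite constant $C_\alpha$ such that, for all $K$ and all $\mu\in\mathcal L$,*

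$$T^\star_{\rm obl}(\mu)\le\frac{7J^2}{\ln J}\,T^\star_{\rm agn}(\mu)+C_\alpha(K+1).$$

The idea is to replace the reward $X$ by a transformation $\phi(X)$ whose expectation, as a function of the component mean, has slope one at each of the $J$ true means. Under small perturbations, $\phi(X)$ drifts like $X$. Wherever the means are, we construct such a $\phi$ with a range of order $J/\sqrt{\ln J}$.

### 2.3 Influence of the frequencies

The leading constant depends on the largest variance obtained by placing the subpopulations on consecutive integers:

$$v(\alpha)=\max_{\varsigma\text{ permutation of }\{1,\dots,J\}}\ \mathrm{Var}_{I\sim\alpha}\big(\varsigma(I)\big).$$

**Theorem 2.** *As $J\to\infty$, uniformly in $\alpha$,*

$$(1-o(1))\,\frac{4\pi^2v(\alpha)}{\ln(J/\alpha_{\min})}\ \le\ \rho(\alpha)\ \le\ \frac{2\pi^2\big(v(\alpha)+o(J^2)\big)}{\ln J}.$$

*In particular,*

$$\rho\big(\tfrac1J,\dots,\tfrac1J\big)\sim\frac{\pi^2}{6}\,\frac{J^2}{\ln J}\qquad\text{and}\qquad\sup_\alpha\rho(\alpha)\sim\frac{\pi^2}{2}\,\frac{J^2}{\ln J}.$$

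The upper bound is proved in Appendix B.4 and the lower bound in Appendix C. They match whenever $\alpha_{\min}\ge J^{-1-o(1)}$ and $v(\alpha)$ is of order $J^2$.

The same proofs tell when the sub-Gaussian approximation is adequate. Define $\rho_M$ like $\rho$, with the supremum restricted to instances with all $|\mu_{a,j}|\le M$.

**Corollary 1.** *For equal frequencies and every $M>0$, $\rho_M$ lies within universal constant factors of $\min\{1+M^2,\ J^2/\ln J\}$.*

### 2.4 Two subpopulations

For a population split into two halves, the price can be written exactly (Appendix D).

**Proposition 2.** *Let $\Psi(a)=a^2e^{-a^2/2}\,\mathbb E[1/\cosh(aZ)]$. Then*

$$\rho\big(\tfrac12,\tfrac12\big)=\sup_{a\ge0}\frac1{1-\Psi(a)}<1.93 .$$

On hard instances, a balanced binary label is thus worth less than doubling the traffic, however much of the variance it explains.

### 2.5 The case of equal frequencies

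The constant $C_\alpha$ comes from a compactness argument. For equal frequencies, a different argument gives an explicit and nearly optimal additive term (Appendix E).

**Theorem 3.** *Let the frequencies be equal and fix $\theta\in(0,1]$. For $J\ge J_0(\theta)$, all $K$ and all $\mu\in\mathcal L$,*

$$T^\star_{\rm obl}(\mu)\le\frac{7J^2}{\theta\ln J}\,T^\star_{\rm agn}(\mu)+(K+1)J^{2+3\theta}.$$

*Conversely, for even $J\ge4$, there are instances with arbitrarily small $T^\star_{\rm agn}$ and $T^\star_{\rm obl}\ge\frac38(K+1)J^2$.*

## 3 Algorithm

Outside exponential families, a characteristic time need not be attainable [3]. We therefore check that $T^\star_{\rm obl}$ is the true sample complexity, even with unbounded means. The strategy combines two standard ingredients, tracking [4] and a mixture likelihood ratio (see [16]).

Let $X_{a,1},X_{a,2},\dots$ be the rewards of arm $a$, and $N_a(t)$ its number of pulls. With $\Pi$ the standard Gaussian law on $\mathbb R^J$, set

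$$\hat D_{a,n}(y)=\frac1n\ln\frac{\int\prod_{s\le n}p_x(X_{a,s})\,\Pi(dx)}{\prod_{s\le n}p_y(X_{a,s})}.$$

**The recommendation.** The set $\hat{\mathcal S}_t$ contains the arms whose average reward exceeds that of the control. The risk is $\hat\delta_t=\min\{1,\exp(-t\hat F_t(N(t)/t))\}$, where

$$\hat F_t(w)=\inf_{\lambda\in\mathcal L:\ \mathcal S(\lambda)\ne\hat{\mathcal S}_t}\ \sum_aw_a\hat D_{a,N_a(t)}(\lambda_a).$$

Until every arm has been pulled, we set $\hat F_t=0$.

**The sampling rule.** Let $w_t$ maximize $\hat F_{t-1}$ over $\Sigma_{K+1}\cap t^{-1}\mathbb Z^{K+1}$. Let $\tilde w_t$ be its mixture with the uniform allocation, the latter having weight $t^{-1/2}$. We pull an arm maximizing $\sum_{s\le t}\tilde w_{s,a}-N_a(t-1)$.

**Theorem 4.** *This oblivious policy is safely calibrated, and for every $\mu\in\mathcal L$,*

$$\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}=T^\star_{\rm obl}(\mu).$$

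The proof is in Appendix F. The policy solves non-convex problems, and we make no claim about its running time.

## 4 Conclusion

In the Gaussian ABC-S problem, the worst-case cost of hiding the subpopulations saturates. For equal frequencies, it follows $1+M^2$ until $M$ is of order $J/\sqrt{\ln J}$, and it never exceeds $(\pi^2/6+o(1))J^2/\ln J$. Our analysis relies on exactly Gaussian components with known variance and frequencies. Other exponential families, an explicit $C_\alpha$ for general frequencies, and efficient algorithms remain open.

## 5 Potential Societal Impact

These results limit the statistical benefit of collecting a sensitive attribute. They are not a privacy guarantee, since a reward can reveal its subpopulation when the components are well separated.

## A General form of the price: Proof of Proposition 1

Throughout the appendices, we abbreviate $D=D(x,y)$, $d=m(y)-m(x)$ and $\eta=\|p_x-p_y\|_1$. Pinsker's inequality reads $\eta\le\sqrt{2D}$. The Fourier transform is $\hat f(s)=\int e^{-\mathrm ist}f(t)\,dt$.

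Let $w^\star$ be optimal in (2), and put $n_a=VT^\star_{\rm agn}w^\star_a+1/\kappa$. Take $\lambda\in\mathrm{Alt}(\mu)$. If some $D(\mu_a,\lambda_a)\ge\kappa$, then $\sum_an_aD(\mu_a,\lambda_a)\ge1$. Otherwise, (3) and (2) give the same inequality. Taking $w\propto n$ in (1) yields $T^\star_{\rm obl}\le\sum_an_a$, the first claim. The second claim follows from the definition of $R$, since $D=0$ implies $d=0$. Hence $\rho\le R$.

Translations of $x$ satisfy $D\le d^2/2$ by convexity, so $R\ge1$. Appendix B.3 shows, without using this proposition, that $R<\infty$. Take pairs $(x,y)$ with $D\to0$ and $d^2/(2D)\to R$, so that $d\to0$. Translate them so that $m(y)=0$.

Let $\mu_0=x$ and $\mu_1=-x$, and give the other arms a fixed mean $c>0$ in all subpopulations. Then $|\Delta_1|=2|d|$ while the other gaps stay away from zero, so $T^\star_{\rm agn}\sim2/d^2\to\infty$. Replacing $(x,-x)$ by $(y,-y)$ gives a point in the closure of $\mathrm{Alt}(\mu)$. Since $D(-x,-y)=D(x,y)$, we get $T^\star_{\rm obl}\ge1/D$. Hence $\rho\ge R$. ∎

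## B Upper bounds

### B.1 Transformations of the reward

Fix $\omega>0$ and $\epsilon\in[0,1/4]$, and write $L=2\pi/\omega$. Consider real *nodes* $z_1\le\dots\le z_n$ with $n\le J$, repetitions allowed. An entire function $u$ is *admissible* for these nodes if:

- on $\mathbb R$, it is integrable and takes values in $[0,1]$;
- $1-u$ vanishes at each node to order at least twice its multiplicity;
- $|u(t+\mathrm is)|\le2e^{\omega|s|+\epsilon s^2}$ for all real $t,s$.

Let $g$ be the entire primitive of $u$ with $g(-\infty)=0$, and let $\phi(t)=\mathbb E\,g(t+\mathrm iZ)$. This function is real by symmetry, and

$$\|\phi-g\|_\infty\le2\,\mathbb E\big[|Z|e^{\omega|Z|+\epsilon Z^2}\big].\tag{4}$$

For an independent copy $Z'$ of $Z$, the law of $Z'+\mathrm iZ$ is rotation invariant. The mean value property thus gives $\mathbb E\,\phi(t+Z')=g(t)$, so that

$$\int\phi\,p_x=\sum_j\alpha_jg(x_j).\tag{5}$$

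**Lemma 1.** *For any $n$ nodes, there is an admissible $u$, with $\epsilon=0$, such that $\int u\le nL$, $\hat u$ vanishes outside $[-\omega,\omega]$, $|1-u(t+\mathrm is)|\le e^{\omega|s|}$, and*

$$\sup\phi-\inf\phi\le\big(2\pi n+e^{\omega^2/2}\big)/\omega.\tag{6}$$

*Proof.* Let $\mathcal H$ be the space of real $L^2$ functions with Fourier transform supported in $[-\omega/2,\omega/2]$. Its reproducing kernel is

$$k_t(s)=\frac{\sin(\omega(s-t)/2)}{\pi(s-t)},\qquad\|k_t\|^2=1/L.$$

The functions vanishing at the nodes, with multiplicity, form a closed subspace $\mathcal H_0$ of codimension at most $n$. Let $P$ be the orthogonal projection onto $\mathcal H_0$, and $(e_l)$ an orthonormal basis of $\mathcal H_0^\perp$. Define

$$u(t)=L\sum_le_l(t)^2=1-L\|Pk_t\|^2 .$$

Then $0\le u\le1$, $\int u\le nL$, and $\hat u$ is supported in $[-\omega,\omega]$.

The vector $\partial_t^lk_t$ represents the functional $f\mapsto f^{(l)}(t)$. At a node $z$ of multiplicity $q$, it is therefore orthogonal to $\mathcal H_0$ for $l<q$. Hence $\|Pk_t\|^2=O(|t-z|^{2q})$.

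Bernstein's inequality [2, Chapter 11] states that $\|f'\|_\infty\le\omega\|f\|_\infty$ for entire functions of exponential type $\omega$ bounded on $\mathbb R$. Applied to $u-\frac12$, it gives $\|u^{(l)}\|_\infty\le\omega^l/2$ for $l\ge1$. Taylor expansion then bounds $|u(t+\mathrm is)|$ and $|1-u(t+\mathrm is)|$ by $e^{\omega|s|}$, and gives

$$|\phi-g|=\Big|\sum_{l\ge1}\frac{(-1/2)^l}{l!}\,u^{(2l-1)}\Big|\le\frac{e^{\omega^2/2}}{2\omega}.$$

Since $0\le g\le nL$, (6) follows. ∎

### B.2 From transformations to divergences

Consider a sequence of pairs $(x,y)$ with $0<D\to0$, whose index we suppress. After extracting a subsequence, every difference between two of the $2J$ coordinates converges in $[-\infty,\infty]$. Two coordinates are in the same *cluster* if their difference tends to zero. Let $n_c$ be the number of coordinates in cluster $c$, and let $z_c$ be one of them.

**Lemma 2.** *(a) In each cluster, the coordinates of $x$ and those of $y$ have the same total frequency.*

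*(b) Let $\psi$ be smooth functions, varying along the sequence, whose derivatives of orders $1$ to $2J$ are uniformly bounded. If $\psi^{(k)}(z_c)=0$ for all $c$ and $1\le k<n_c$, then $\sum_j\alpha_j(\psi(y_j)-\psi(x_j))=o(\eta)$.*

*Proof.* Let $\nu$ put mass $\alpha_j$ at $y_j$ and $-\alpha_j$ at $x_j$, and let $\nu_c$ be the part due to cluster $c$. List the coordinates of this cluster as $t_{c,0},\dots,t_{c,n_c-1}$. For smooth $f$, Newton's interpolation formula gives

$$\int f\,d\nu=\sum_c\sum_{k<n_c}M_{c,k}\,f[t_{c,0},\dots,t_{c,k}],\qquad M_{c,k}=\int\prod_{l<k}(t-t_{c,l})\,d\nu_c(t).\tag{7}$$

The divided difference equals $f^{(k)}/k!$ at some point of the convex hull of the cluster.

We claim that $\bar M=\max|M_{c,k}|$ is $O(\eta)$. Otherwise, along a subsequence, $\eta/\bar M\to0$ and $M_{c,k}/\bar M\to a_{c,k}$, with some $a_{c^*,k^*}\ne0$. Apply (7) to $f(t)=\gamma(s+z_{c^*}-t)$. For each $s$,

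$$\frac{(p_y-p_x)(s+z_{c^*})}{\bar M}\longrightarrow\sum_c\sum_{k<n_c}a_{c,k}\frac{(-1)^k}{k!}\gamma^{(k)}(s-\zeta_c),$$

where the sum runs over the clusters for which $\zeta_c=\lim(z_c-z_{c^*})$ is finite. By Fatou's lemma, this limit is the zero function. But the $\zeta_c$ are distinct, so the functions $\gamma^{(k)}(\cdot-\zeta_c)$ are linearly independent, as their Fourier transforms show. This contradiction proves the claim.

The mass $M_{c,0}=\nu_c(\mathbb R)$ is constant along the sequence and tends to zero, which proves (a). For (b), the terms $k=0$ in (7) vanish. The other divided differences tend to zero because the clusters shrink. ∎

We now take as nodes the points $z_c$, each repeated $\lfloor n_c/2\rfloor$ times. There are at most $J$ of them.

**Lemma 3.** *Let $u$ be admissible for these nodes, with $\omega,\epsilon$ fixed and $\int u$ bounded along the sequence. If $V>0$ and eventually $\mathrm{Var}_{p_y}(\phi)\le V$, then $\limsup d^2/(2D)\le V$.*

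*Proof.* Let $\psi(t)=t-g(t)$. Its derivative $1-u$ vanishes at $z_c$ to order at least $n_c-1$. Its derivatives are uniformly bounded by Cauchy's estimates. Lemma 2 and (5) give

$$d=\int\phi\,(p_y-p_x)+o(\sqrt D).$$

By (4), $\sup\phi-\inf\phi$ is bounded by a constant $B$. The Donsker–Varadhan inequality gives, for real $h$,

$$h\int\phi\,(p_x-p_y)\le D+\ln\mathbb E_{p_y}e^{h(\phi-\mathbb E_{p_y}\phi)}\le D+\tfrac12h^2Ve^{|h|B}.$$

Taking $h=\pm\sqrt{2D/V}$ yields $|d|\le(1+o(1))\sqrt{2VD}$. ∎

### B.3 Proof of Theorem 1

Take a sequence along which $d^2/(2D)\to R(\alpha)$, and use Lemma 1 with $\omega^2=2\ln J$. A variance is at most a quarter of the squared range, so Lemma 3 gives

$$R(\alpha)\le\frac{(2\pi+1)^2}{8}\frac{J^2}{\ln J}<\frac{7J^2}{\ln J}.$$

Proposition 1 concludes. ∎

### B.4 The upper bound in Theorem 2

We need a transformation whose increments are controlled by the number of nodes they span. Let $J$ be large, and set

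$$\omega^2=2\ln J-4\ln\ln J,\qquad r=J^{3/5},\qquad H=\lceil J^{4/5}\rceil,\qquad\epsilon=(2J+1)/r^2 .$$

Let $L'=L+2r(\sqrt{\ln(J+1)}+1)/H$, so that $L'\sim L$.

**Lemma 4.** *For any $n\le J$ nodes, there is an admissible $u$ such that, for all $t<t'$,*

$$g(t')-g(t)\le L'\big(\#\{j:t<z_j<t'\}+2H\big).\tag{8}$$

*Proof.* Split the indices of the sorted nodes into consecutive blocks $\mathcal I_1,\dots,\mathcal I_b$ of size $H$, the last possibly smaller. Put $c_0=-\infty$, $c_b=+\infty$, and $c_k=z_{kH}$ for $0<k<b$. Let $u_k$ be given by Lemma 1 for the nodes of block $k$. Define

$$\chi_k(\zeta)=\frac1{r\sqrt\pi}\int_{c_{k-1}}^{c_k}e^{-(\zeta-t)^2/r^2}dt,\qquad q_k(\zeta)=\prod_{j\notin\mathcal I_k}\big(1-e^{-(\zeta-z_j)^2/r^2}\big),$$

$$1-u=\sum_k\chi_k\,(1-u_k)\,q_k .$$

Each summand has the required zeros. On $\mathbb R$, all factors lie in $[0,1]$ and $\sum_k\chi_k=1$, so $0\le u\le1$.

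*Growth.* For real $t,s$ and $E=e^{s^2-t^2}$,

$$\big|1-e^{-(t+\mathrm is)^2}\big|^2=(1-E)^2+4E\sin^2(ts)\le e^{2s^2}+\tfrac4es^2e^{s^2}\le e^{4s^2}.$$

Thus $|q_k(t+\mathrm is)|\le e^{2Js^2/r^2}$. We also have $\sum_k|\chi_k(t+\mathrm is)|\le e^{s^2/r^2}$. Hence $|1-u(t+\mathrm is)|\le e^{\omega|s|+\epsilon s^2}$.

*Increments.* Let $t\in(c_{k-1},c_k)$ be at distance $h$ from the nearest endpoint. No node of another block lies in this open interval. Therefore

$$u(t)\le u_k(t)+(1-\chi_k(t))+(1-q_k(t))\le u_k(t)+(J+1)e^{-h^2/r^2}.$$

Using also $u\le1$,

$$\int_{c_{k-1}}^{c_k}u\le HL+2\int_0^\infty\min\{1,(J+1)e^{-h^2/r^2}\}\,dh\le HL'.$$

In particular, $u$ is integrable. An open interval containing $l$ nodes contains at most $l/H+1$ cut points $c_k$. It thus meets at most $l/H+2$ of the intervals $(c_{k-1},c_k)$, which proves (8). ∎

We apply Lemma 3 to this $u$, along a sequence realizing $R(\alpha)$. Since $\epsilon\omega^2\to0$, (4) gives

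$$\|\phi-g\|_\infty=O\big(\omega e^{\omega^2/(2-4\epsilon)}\big)=O(J/\ln^{3/2}J)=o(JL).$$

Let $X=y_I+Z$ with $I\sim\alpha$, and let $C$ be the cluster of $y_I$. Since $g$ is $1$-Lipschitz, the standard deviations eventually satisfy

$$\mathrm{sd}(\phi(X))\le\mathrm{sd}(g(z_C))+\|\phi-g\|_\infty+2 .$$

Let $C'$ be an independent copy of $C$. Let $k_x$ and $k_y$ count the coordinates of $x$ and of $y$ in the clusters strictly between $C$ and $C'$. By (8),

$$|g(z_C)-g(z_{C'})|\le L'\big(\tfrac12k_x+\tfrac12k_y+2H\big).$$

If $\varsigma$ ranks the coordinates of $y$, then $k_y\le|\varsigma(I)-\varsigma(I')|$, so $\mathbb E k_y^2\le2v(\alpha)$. By Lemma 2(a), $C$ also has the law of the cluster of $x_I$, so $\mathbb Ek_x^2\le2v(\alpha)$ as well. Minkowski's inequality gives $\mathrm{sd}(g(z_C))\le L'(\sqrt{v(\alpha)}+\sqrt2H)$.

As $v(\alpha)\le J^2/4$, Lemma 3 yields $\sqrt{R(\alpha)}\le L\sqrt{v(\alpha)}+o(JL)$, uniformly in $\alpha$. It remains to note that $L^2\sim2\pi^2/\ln J$. ∎

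## C Lower bounds

### C.1 The lower bound in Theorem 2

Let $\Lambda=\ln(J/\alpha_{\min})\ge2\ln J$ and $L_0=2\pi/\sqrt{\Lambda+\ln\Lambda}$. Take any $0<L\le L_0$, and put $\omega=2\pi/L$. Order the subpopulations so that the identity attains $v(\alpha)$. Set

$$x_j=jL,\qquad V_0=L^2v(\alpha),\qquad c_j=\alpha_j(x_j-m(x)),\qquad b_j=L\sum_{k>j}c_k .$$

Then $\sum_jc_j=0$ and $\sum_jc_j^2/\alpha_j=V_0$. Also, $\sum_jb_j=L\sum_k(k-1)c_k=V_0$.

Let $y_j=x_j+hb_j/\alpha_j$, so that $d=hV_0$. The derivatives of $\ln p_y(t)$ in $h$ grow polynomially in $t$. Hence, as $h\to0$,

$$D=\frac{h^2}2\int\frac{W^2}{p_x}+o(h^2),\qquad W(t)=-\sum_jb_j\gamma'(t-x_j).$$

We show that $\int W^2/p_x\le(1+o(1))V_0$ as $J\to\infty$, uniformly in $\alpha$ and $L$. Define

$$\Theta(s)=-L\sum_{l\in\mathbb Z}\gamma'(s+lL),\qquad\Gamma(s)=-L\sum_{l\ge1}\gamma'(s+lL)-\Theta(s)\mathbf 1_{s<0}.$$

The formula for $b_j$ gives zero for $j\le0$, so the sum defining $W$ may include these indices. Exchanging sums and using the periodicity of $\Theta$, we get $W=W_1+W_2$ with

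$$W_1(t)=\sum_kc_k\Gamma(t-x_k),\qquad W_2(t)=\Theta(t)\sum_{k:\,x_k>t}c_k .$$

*First term.* $\Gamma(s)$ is a Riemann sum for $-\int_s^\infty\gamma'$ if $s\ge0$, and for $\int_{-\infty}^s\gamma'$ if $s<0$. Hence

$$|\Gamma(s)-\gamma(s)|\le L\int_{|s|}^\infty|\gamma''|=O\big(L(1+|s|)\gamma(s)\big).$$

By the Cauchy–Schwarz inequality,

$$\int\frac{W_1^2}{p_x}\le\sum_k\frac{c_k^2}{\alpha_k}\int\frac{\Gamma^2}{\gamma}=(1+O(L))V_0 .$$

*Second term.* $W_2$ vanishes outside $[x_1,x_J]$. On this interval, $p_x\ge\alpha_{\min}\gamma(L/2)$ and $|W_2|\le\sqrt{V_0}\,\|\Theta\|_\infty$. Poisson summation gives

$$\|\Theta\|_\infty\le2\sum_{k\ge1}k\omega e^{-k^2\omega^2/2}=O(\omega e^{-\omega^2/2}).$$

Since $\omega^2\ge\Lambda+\ln\Lambda$,

$$\int\frac{W_2^2}{p_x}=O\Big(V_0\,\omega e^{-\omega^2}\frac J{\alpha_{\min}}\Big)=O\big(V_0/\sqrt\Lambda\big).$$

The triangle inequality in $L^2(1/p_x)$ proves the claim. Therefore

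$$\lim_{h\to0}\frac{d^2}{2D}\ge(1-o(1))L^2v(\alpha).\tag{9}$$

Taking $L=L_0$ gives the lower bound of the theorem.

For equal frequencies, $v(\alpha)=(J^2-1)/12$ and $\Lambda=2\ln J$. For the supremum, recall that $v(\alpha)\le J^2/4$. Take $\alpha_1=\alpha_J=(1-1/\ln J)/2$ and the other frequencies equal. Then $v(\alpha)\sim J^2/4$ and $\Lambda\sim2\ln J$. ∎

### C.2 Proof of Corollary 1

Use (9) with $L=\min\{L_0,M/J\}$. With $c=M$, the instances built from these pairs in Appendix A have all their means in $[-M,M]$ for small $h$. Together with $\rho_M\ge1$, this gives the lower bound.

Conversely, if $x\in[-M,M]^J$ and $D\to0$, Lemma 2(a) shows that $\max_j|y_j|\le M+o(1)$. Then $p_y$ is $(1+M^2+o(1))$-sub-Gaussian by Hoeffding's lemma. The Donsker–Varadhan inequality gives $d^2\le2(1+M^2+o(1))D$. The first step of Appendix A uses (3) only for $x=\mu_a$, so $\rho_M\le1+M^2$. Finally, $\rho_M\le\rho\le7J^2/\ln J$. ∎

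## D Two subpopulations: Proof of Proposition 2

Up to translation and relabelling, $x=(-a,a)$ and $y=(d-b,d+b)$ with $a,b\ge0$. Then $p_y(t)=\gamma(t-d)e^{-b^2/2}\cosh(b(t-d))$. Let $X\sim p_x$. By the symmetry of $X$ and the identity $\cosh(s-t)\cosh(s+t)=\cosh^2s+\sinh^2t$,

$$D(x,y)=D\big(x,(-b,b)\big)+\frac{d^2}2-\frac12\,\mathbb E\ln\Big(1+\frac{\sinh^2(bd)}{\cosh^2(bX)}\Big).\tag{10}$$

Note that $a^2\,\mathbb E\cosh^{-2}(aX)=\Psi(a)$. Taking $b=a$ and $d\to0$ gives $2D/d^2\to1-\Psi(a)$.

Conversely, for $d\ne0$, (10) implies

$$\frac{2D}{d^2}\ge1-\frac{\sinh^2(bd)}{d^2}\,\mathbb E\cosh^{-2}(bX).$$

If $D\to0$, Lemma 2(a) gives $d\to0$ and $b-a\to0$. If $a$ has a finite limit $a_\infty$, the subtracted term tends to $\Psi(a_\infty)$. If $a\to\infty$, we split on $|X|<a/2$ and bound this term by $b^2e^{2b|d|}(e^{-a^2/8}+4e^{-ab})$, which tends to zero. This proves the formula.

Finally, by the Cauchy–Schwarz inequality,

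$$\Psi(a)\le a^2e^{-a^2/2}\,\|\gamma\|_2\sqrt{2/a}=\pi^{-1/4}a^{3/2}e^{-a^2/2}\le\pi^{-1/4}\Big(\frac3{2e}\Big)^{3/4}<0.481,$$

and $1/0.519<1.93$. ∎

## E Equal frequencies: Proof of Theorem 3

We prove (3) with $\kappa=J^{-2-3\theta}$ and $V=7J^2/(\theta\ln J)$. By continuity, we may assume that the $x_j$ are distinct. Suppose that $0<D\le\kappa$, and put $b=J\sqrt{2D}\le\sqrt2J^{-3\theta/2}$. We take $J$ large, so that $b\le1$. Define the integer-valued function

$$\xi(t)=\sum_j(\mathbf 1_{t\ge x_j}-\mathbf 1_{t\ge y_j}),\qquad\int\xi=Jd.$$

**The Fourier transform of $\xi$ is small.** Since $(\xi*\gamma)'=J(p_x-p_y)$, we have $|\xi*\gamma|\le1/2$ and $|s\hat\xi(s)|e^{-s^2/2}\le b$.

If $\xi$ is a nonzero constant on an interval of length $l$, then $|\xi*\gamma|\ge1-2Je^{-l^2/8}$ at its midpoint. So $l\le\sqrt{8\ln(4J)}$. As $\xi$ has at most $2J$ jumps and $|\xi|\le J$, we get $\|\xi\|_1\le J^3$ for large $J$. Splitting the integral at $b/J^3$ and $J^3/b$,

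$$Q:=\int_0^\infty|\hat\xi(s)|e^{-s^2/2}ds\le\int_0^\infty\min\{J^3e^{-s^2/2},\,b/s\}\,ds\le2b\ln(eJ^3/b).$$

In particular, $Q\le1$ for large $J$.

**Moving $\xi$ onto the points $x_j$.** For $\operatorname{Im}\zeta>0$, partial fractions give

$$\exp\int\frac{\xi(t)\,dt}{t-\zeta}=\prod_j\frac{y_j-\zeta}{x_j-\zeta}=1+\sum_j\frac{r_j}{x_j-\zeta},$$

with real $r_j$. Expanding at infinity shows that $\sum_jr_j=Jd$. Let $\nu$ put mass $r_j$ at $x_j$, and let $f=\mathrm i\hat\xi\,\mathbf 1_{[0,\infty)}$. We have $1/(t-\zeta)=\mathrm i\int_0^\infty e^{-\mathrm is(t-\zeta)}ds$. Expanding the exponential and using the uniqueness of Laplace transforms,

$$\mathrm i\hat\nu(s)=\sum_{k\ge1}\frac{f^{*k}(s)}{k!}\qquad(s>0).$$

The exchange of sum and integral is valid because $|f|e^{-s\operatorname{Im}\zeta}$ is integrable. For nonnegative $s_l$, we have $(\sum_ls_l)^2\ge\sum_ls_l^2$. Hence $\int_0^\infty|f^{*k}|e^{-s^2/2}\le Q^k$, and

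$$\int_0^\infty|\hat\nu-\hat\xi|\,e^{-s^2/2}\le e^Q-1-Q\le Q^2.\tag{11}$$

**Conclusion of the upper bound.** Take $u$ from Lemma 1, with nodes $x_1,\dots,x_J$ and $\omega^2=2\theta\ln J$. Since $u(x_j)=1$, we have $\int u\,d\nu=Jd$. By (5), $\int u\xi=J\int\phi\,(p_y-p_x)$. Moreover, $|\hat u|\le JL\,\mathbf 1_{[-\omega,\omega]}$. Fourier inversion and (11) give

$$\Big|d-\int\phi\,(p_y-p_x)\Big|\le\frac L\pi J^\theta Q^2\le JL\sqrt{2D}\cdot\frac4\pi J^\theta b\ln^2(eJ^3/b).$$

The last factor is increasing in $b\in(0,1]$, so it is $O(J^{-\theta/2}\ln^2J)=o(1)$. By (6),

$$\Big|\int\phi\,(p_y-p_x)\Big|\le\frac{(2\pi+1)J}{2\omega}\sqrt{2D}.$$

Thus $d^2\le2D\,(2\pi+1+o(1))^2J^2/(8\theta\ln J)\le2DV$ for $J\ge J_0(\theta)$. Proposition 1 concludes.

**The converse.** Fix $h>0$, and let $c_0=0$ and $c_a=h$ for $a\ge1$. Give arm $a$ half of its means at $c_a$ and half at $c_a+2Jh$. For any arm, including the control, moving one mean between these two locations in the appropriate direction changes the answer. By data processing, this costs at most

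$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12+\tfrac1J)\big)=-\tfrac12\ln(1-4/J^2)\le\frac8{3J^2}.$$

Every allocation gives some arm a weight at most $1/(K+1)$, so $T^\star_{\rm obl}\ge\frac38(K+1)J^2$. On the other hand, $T^\star_{\rm agn}\to0$ as $h\to\infty$. ∎

## F Asymptotic optimality: Proof of Theorem 4

**Calibration.** If $\hat{\mathcal S}_t\ne\mathcal S(\mu)$ and $\hat\delta_t\le\delta$, then $\exp\big(\sum_aN_a(t)\hat D_{a,N_a(t)}(\mu_a)\big)\ge1/\delta$. Under $\mu$, this process is a nonnegative martingale started at one. Ville's inequality concludes.

**The limiting objective.** Let $F(w)$ be the infimum in (1). Translating any single arm far enough in a suitable direction produces an alternative. Hence $0\le F(w)\le B\min_aw_a$ for some finite $B$. The concave function $F$ is therefore continuous on the whole simplex, and it is unchanged if $D$ is replaced by $\min\{D,B\}$.

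Fix a small $\varepsilon>0$. By compactness, the minimum over a suitable finite set of alternatives approximates $F$ uniformly within $\varepsilon$. Let $Y\subset\mathbb R^J$ be the finite set of their arm vectors.

**Concentration.** For each arm $a$, we claim that outside an event of probability $O(e^{-cn})$, for some $c>0$,

$$\hat D_{a,n}(y)\ge\min\{D(\mu_a,y),B\}-\varepsilon\ \ (y\in\mathbb R^J),\qquad\hat D_{a,n}(y)\le D(\mu_a,y)+\varepsilon\ \ (y\in Y).\tag{12}$$

Write $\ell_y=\ln(p_{\mu_a}/p_y)$, so that $\hat D_{a,n}(y)=\hat D_{a,n}(\mu_a)+\frac1n\sum_s\ell_y(X_{a,s})$.

By Markov's inequality, the first term exceeds $\varepsilon/2$ with probability at most $e^{-n\varepsilon/2}$. On the ball $U$ of radius $h\le1$ around $\mu_a$, we have $|\ell_x(t)|\le Ch(1+|t|)$. The first term is therefore at least $\frac1n\ln\Pi(U)-\frac{Ch}n\sum_s(1+|X_{a,s}|)$. For small $h$, this exceeds $-\varepsilon/2$ except with exponentially small probability. For $y\in Y$, $|\ell_y|$ grows at most linearly, and Chernoff's bound gives the second part of (12).

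For the first part, we follow Wald [15]. Extend $\ell_y$ to the compact set $[-\infty,\infty]^J$ by setting $\gamma(\pm\infty)=0$. It is continuous in $y$, with values in $(-\infty,\infty]$, and $\ell_y\ge\ln p_{\mu_a}$. The map $y\mapsto\mathbb E\ell_y$ is also continuous. This follows from dominated convergence at points with a finite coordinate, and from Fatou's lemma elsewhere. By monotone convergence, each point has a neighbourhood $U$ with

$$\mathbb E\inf_{y\in U}\ell_y>\sup_{y\in U}\min\{\mathbb E\ell_y,B\}-\varepsilon/4 .$$

Take a finite subcover. The lower-tail Chernoff bound applies to each $\inf_U\ell_y$, because $\mathbb E\,p_{\mu_a}(X_{a,1})^{-1/2}<\infty$. This proves (12).

**Tracking.** The deficits $\sum_{s\le t}\tilde w_{s,a}-N_a(t)$ sum to zero, and an arm is pulled only when its deficit before the pull is positive. They therefore stay in $(-1,K]$. In particular, $N_a(t)\ge\sqrt t/(K+1)-K$.

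Let $\mathcal E_T$ be the event that $\hat{\mathcal S}_t=\mathcal S(\mu)$ and $\|\hat F_t-F\|_\infty\le2\varepsilon$ for all $t\in[\sqrt T,T]$. By (12) and the concentration of average rewards, $\mathbb P(\mathcal E_T^c)=O(e^{-c'T^{1/4}})$ for some $c'>0$.

On $\mathcal E_T$, we have $F(w_t)\ge1/T^\star_{\rm obl}-4\varepsilon-o(1)$ for $\sqrt T+1\le t\le T$. Moreover, $N(T)/T$ is within $o(1)$ of the average of these $w_t$. Both error terms are deterministic. By the concavity and uniform continuity of $F$, we get $\hat F_T(N(T)/T)\ge1/T^\star_{\rm obl}-7\varepsilon$ for $T\ge T_0$, where $T_0$ does not depend on $\delta$. Since $T^\star_{\rm obl}$ is finite by Theorem 1,

$$\mathbb E_\mu[\tau_\delta]\le T_0+1+\frac{\ln(1/\delta)}{1/T^\star_{\rm obl}-7\varepsilon}+\sum_T\mathbb P(\mathcal E_T^c).$$

Letting $\delta\to0$ and then $\varepsilon\to0$ gives the upper bound. The matching lower bound was recalled in Section 2.1. ∎
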